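\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\GN}{\mathbb{G}_N}
\newcommand{\std}{\mathrm{std}}
\newcommand{\enh}{\mathrm{enh}}
\newcommand{\rf}{\mathrm{ref}}
\newcommand{\lik}{\mathrm{lik}}

\title{Efficient Cross-Sectional HIV Incidence Estimation\\ When Prior Testing Depends on Infection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prior HIV test results can sharpen the incidence estimate obtained from a recent infection testing algorithm (RITA) in a cross-sectional survey. The enhanced estimator of Bannick et al.\ does this with one test per person, but requires testing to be independent of infection time. We show that a gain is possible without that independence. If the distribution of the gap between the last negative test and infection is stable over calendar time, then the unobserved infection duration has an observable mirror image. This yields an estimator that is consistent and asymptotically normal when testing depends on risk, exposure, symptoms and earlier results in an unspecified way. Its asymptotic variance never exceeds that of the standard estimator and can be smaller by any factor. It attains the semiparametric efficiency bound for the complete testing record, allowing for error in the calibration of the RITA. With no assumption on testing, we prove that negative tests cannot improve precision. Finally, under a weakened form of the independence assumption, we give a second efficient estimator. Its asymptotic variance never exceeds that of the enhanced estimator and can be smaller by any factor.
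\end{abstract}

\section{Introduction}

HIV incidence is the main measure of whether prevention programs are working, and following a cohort to measure it is slow and expensive. A single survey can be used instead if its HIV-positive participants are assessed with a recent infection testing algorithm (RITA) \citep{kaplan,kassanjee,gao}. The weakness of this design is precision, because a RITA flags only a minority of the infections acquired in the last year or two.

\citet{bannick} used prior HIV tests to correct the classifications made by the RITA. They proved that the resulting enhanced estimator is consistent, derived its variance, and found large gains over the standard estimator of \citet{kassanjee}. Their result assumes that whether and when a person tested is independent of when that person was infected. In practice people test after an exposure or when symptoms appear, and they stop once diagnosed. When \citet{bannick} simulated tests prompted by infection, the coverage of nominal 95\% intervals fell to between 64\% and 80\%. They left three extensions open: relaxing independence, using several tests per person, and using results that do not settle whether an infection is recent.

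Other work on testing histories also restricts this dependence. \citet{fellows20,fellows22} let testing rates vary with a person's level of risk, but take each person's routine testing to be unrelated to the infection event. \citet{yang} link recency to the date and result of the last test through parametric and density ratio models. \citet{pan} analyze the standard estimator under selective attendance when testing stops at diagnosis, with a potential testing schedule that is independent of infection time. Dates of last negative tests are also used with case surveillance data \citep{karon}. We know of no efficiency bound for combining a calibrated RITA with testing records, with or without independence.

In this paper we address the three open extensions. Our main estimator replaces independence by a steady state condition: the constant flow of new infections, which the standard estimator already requires, should hold for each length of the gap between last negative test and infection. Testing after infection is unrestricted. We show that the estimator improves on the standard one (Theorem~\ref{thm:main}), that no regular estimator makes better use of the records, and that negative tests are of no use if the condition is simply dropped (Theorem~\ref{thm:eff}). The steady state condition and independence do not imply one another. We therefore also treat a testing model that contains that of \citet{bannick}, and give an efficient estimator that dominates theirs (Theorem~\ref{thm:lik}). Section~\ref{sec:num} quantifies the gains, and the theorems are proved in the appendices.

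The symmetry behind the main estimator is a relative of the exchangeability of backward and forward recurrence times. In prevalent cohorts that property has been used to test stationarity \citep{addona} and to gain efficiency \citep{huang}. Here the infection time is never observed, and the symmetry acts through the RITA. We combine the resulting moment conditions in the manner of \citet{hansen}, and prove efficiency by verifying a spanning condition of the kind studied by \citet{newey}.

\section{Methodology}

We observe $N$ independent and identically distributed participants, and omit the index $i$ where possible. Let $D$ indicate HIV infection at the survey and let $p=\Pr(D=1)$. The numbers of positive and negative participants are $N_{pos}$ and $N_{neg}$. A positive participant has an unobserved infection duration $U$, a RITA result $R\in\{0,1\}$, and a record $H$ of the dates and results of any number of prior tests. The observed data are $O=(D,R,H)$. Fix a recency cut-off $T^*$ and a window $\tau\ge T^*$.

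\begin{definition}[Summaries of the Record]
For a positive participant, $A$ is the time since the earliest recorded positive test, with $A=0$ if there is none. The time since the last recorded negative test is $V$, with $V=\infty$ if there is none in the past $\tau$ time units. We put $L=I(A\ge T^*)$.
\end{definition}

As in \citet{bannick}, records are taken to be accurate, so $A\le U<V$. For negative participants we set $R=L=0$ and $V=\infty$ and leave $H$ empty. Events that involve $U$ are understood to include $D=1$. Write
\[
\phi(u)=\Pr(R=1\mid U=u),\qquad \phi_1=\phi,\qquad \phi_0=1-\phi,\qquad \Phi_r(t)=\int_0^t\phi_r(u)\,du .
\]
The mean duration of recent infection (MDRI) is $\Omega=\Phi_1(T^*)$, and the target of estimation is the incidence $\lambda$. The first three assumptions are those of \citet{bannick}, stated for a general record.

\begin{assumption}[Constant False Recent Rate]\label{a:frr}
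$\phi(u)=\beta$ for $u\ge T^*$.
\end{assumption}

\begin{assumption}[Uniform Infection Times]\label{a:unif}
$\Pr(D=1,U\in du)=\lambda(1-p)\,du$ on $[0,\tau]$.
\end{assumption}

\begin{assumption}[Conditional Independence of RITA and Record]\label{a:ci}
$R\indep H\mid U$.
\end{assumption}

Put $M=\Omega-\beta T^*$. We exclude degenerate cases by supposing throughout that $0<p<1$, $\lambda>0$, $M>0$ and $\Pr(U>\tau)>0$. To compare variances we also need to specify how accurately $\phi$ is known.

\begin{assumption}[Calibration]\label{a:cal}
We have $\phi=\phi(\cdot\,;\alpha)$, where $\alpha$ ranges over an open convex subset of $\mathbb R^k$ and every $\phi(\cdot\,;\alpha)$ is constant on $[T^*,\infty)$. The partial derivatives in $\alpha$ of orders one to three are bounded in absolute value by a fixed multiple of $\phi(1-\phi)$. A study independent of the survey provides $\hat\alpha$ and $\hat\Sigma$ such that $\sqrt N(\hat\alpha-\alpha)\to_d\mathcal N(0,\Sigma)$ and $\hat\Sigma=\Sigma+O_p(N^{-1/2})$, with $\Sigma$ positive definite.
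\end{assumption}

The case $k=0$ means that $\phi$ is known. We call the calibration \emph{efficient} if, for each $a\in\mathbb R^k$, the log likelihood ratio of $\alpha+a/\sqrt N$ to $\alpha$ in the calibration study is $\sqrt N a^\top\Sigma^{-1}(\hat\alpha-\alpha)-a^\top\Sigma^{-1}a/2+o_p(1)$. An example is logistic regression on bounded functions of $u$, fitted by maximum likelihood to a sample of size proportional to $N$. Efficiency of the calibration is needed only for lower bounds and the comparison in Theorem~\ref{thm:lik}(c). Dots denote derivatives in $\alpha$, and $\hat\phi,\hat\Phi_r,\hat\beta,\hat M$ are evaluated at $\hat\alpha$.

\subsection{The Standard and Enhanced Estimators}

Assumptions~\ref{a:frr} and~\ref{a:unif} give $E\{D(R-\beta)\}=\lambda(1-p)M$. This leads to the standard estimator
\[
\hat\lambda_\std=\frac{\sum_iD_i(R_i-\hat\beta)}{N_{neg}\hat M},
\]
whose asymptotic variance we denote by $\sigma^2_\std$. All asymptotic variances refer to $\sqrt N(\hat\lambda-\lambda)$.

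In \citet{bannick} the record holds at most one test. Let $Q$ indicate that it exists and let $T\le\tau$ be its age. They change $R$ to 1 after a negative test with $T\le T^*$, and to 0 after a positive test with $T\ge T^*$. With $R^{PT}$ the corrected value, their estimator is
\[
\hat\lambda_\enh=\frac{\sum_iD_i[R_i^{PT}-\hat\beta\{1-Q_iI(T_i\ge T^*)\}]}
{N_{neg}\big[\hat M+N_{pos}^{-1}\sum_iD_iQ_i\{I(T_i\le T^*)\hat\Phi_0(T_i)+I(T_i\ge T^*)\hat\beta T_i\}\big]}.
\]
They show (their Appendix B) that the population version of this ratio equals $\lambda$, and that $\hat\lambda_\enh$ is consistent, under Assumptions~\ref{a:frr}--\ref{a:ci}, consistent calibration, and
\begin{equation}\label{eq:indep}
(Q,T)\indep U\quad\text{among positive participants.}
\end{equation}

\subsection{Incorporating Tests That Depend on Infection}

\subsubsection{A reflection identity}

When $V\le\tau$, let $G=V-U$ be the gap from the last negative test to infection. Like $U$, it is unobserved.

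\begin{assumption}[Stable Gaps]\label{a:gap}
There is a finite measure $\nu$ on $[0,\tau]$, otherwise unrestricted, such that
\[
\Pr(V\le\tau,\ U\in du,\ G\in dg)=I(u+g\le\tau)\,du\,\nu(dg).
\]
\end{assumption}

Given Assumption~\ref{a:unif}, this holds with $\nu=\lambda(1-p)F$ on $[0,\tau]$ whenever people infected at different times in the window share one gap distribution $F$. That distribution may put mass at infinity, for people with no negative test. The assumption says that last year's infections resemble this year's. It does not say that testing is unrelated to infection. People at high risk may test more often, exposures may prompt tests, and a negative result may change behavior, as long as these patterns do not drift over calendar time. Tests taken after infection do not enter the assumption at all.

For example, Assumption~\ref{a:gap} holds in the ``Base + RI'' scenario in which \citet{bannick} found their estimator to be biased, provided that the baseline test stays on the record. That test is uniform on $[0,4]$ and independent of $U$, so with $\tau=4$ the measure $\nu$ has constant density.

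Define $R^*=(1-L)R+L\beta$, and
\begin{equation}\label{eq:Z}
Y=L(R-\beta),\qquad Z_t=I(V\le t)\{R^*-\phi(t-V)\},\quad 0\le t\le\tau .
\end{equation}

\begin{lemma}[Reflection]\label{lem:ref}
Under Assumptions~\ref{a:frr}, \ref{a:ci} and~\ref{a:gap}, for every $t\le\tau$ the variables $U$ and $t-V$ have the same distribution on the event $\{V\le t\}$. Moreover, $E(Y)=E(Z_t)=0$.
\end{lemma}

\begin{proof}
For bounded measurable $h$, the substitution $u\mapsto t-g-u$ gives
\begin{align*}
E\{I(V\le t)h(U)\}&=\int_{[0,t]}\int_0^{t-g}h(u)\,du\,\nu(dg)\\
&=\int_{[0,t]}\int_0^{t-g}h(t-g-u)\,du\,\nu(dg)=E\{I(V\le t)h(t-V)\}.
\end{align*}
If $L=1$ then $U\ge T^*$, so $\phi(U)=\beta$. Hence $E(Y\mid U,H)=0$ and $E(R^*\mid U,H)=\phi(U)$. Now take $h=\phi$.
\end{proof}

Thus the dates of negative tests predict how many RITA-recent results should occur among the people who have such tests. A surplus or deficit reflects sampling or calibration error, and can be subtracted from the incidence estimate.

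\subsubsection{Incidence estimation based on the reflection identity}

We start from the standard estimator with known long-term infections removed,
\[
\hat\lambda_0=\frac{\sum_i(D_i-L_i)(R_i-\hat\beta)}{N_{neg}\hat M}.
\]
Its influence function, and the derivative in $\hat\alpha$ of its large-sample limit, are
\[
\xi=\frac{(D-L)(R-\beta)-\lambda M(1-D)}{(1-p)M},\qquad
d=-\frac{E(D-L)\dot\beta+\lambda(1-p)\dot M}{(1-p)M}.
\]
For an integer $J$, let $W=(W_0,\dots,W_J)^\top$, where $W_0=Y$ and $W_j=Z_{j\tau/J}$ for $j\ge1$. Let $\Gamma$ be the matrix with columns $E(\dot W_j)$, and let $\bar W$ be the sample mean of $W$ evaluated at $\hat\alpha$. For fixed $\gamma$, the estimator $\hat\lambda_0-\gamma^\top\bar W$ has asymptotic variance
\begin{equation}\label{eq:crit}
\sigma^2(\gamma)=E\{(\xi-\gamma^\top W)^2\}+(d-\Gamma\gamma)^\top\Sigma(d-\Gamma\gamma).
\end{equation}
Let $\sigma^2_\rf$ be the infimum of \eqref{eq:crit} over all $J$ and $\gamma$. Let $\hat\sigma^2(\gamma)$ be \eqref{eq:crit} with sample means in place of expectations and $(\hat\lambda_0,N_{pos}/N,\hat\alpha,\hat\Sigma)$ in place of $(\lambda,p,\alpha,\Sigma)$.

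\begin{definition}[Reflection Estimator]
Given $J$ and $B>0$, let $\hat\gamma$ minimize $\hat\sigma^2(\gamma)$ subject to $\sum_j|\gamma_j|\le B$. The reflection estimator is $\hat\lambda_\rf=\hat\lambda_0-\hat\gamma^\top\bar W$.
\end{definition}

The computation is one constrained least squares fit. The gap distribution is never estimated.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{a:frr}--\ref{a:gap} hold, and that $J,B\to\infty$ with $J^2B^4\log N/N\to0$.
\begin{enumerate}
\item[(a)] $\sqrt N(\hat\lambda_\rf-\lambda)\to_d\mathcal N(0,\sigma^2_\rf)$ and $\hat\sigma^2(\hat\gamma)\to_p\sigma^2_\rf$.
\item[(b)] $\sigma^2_\rf\le\sigma^2_\std$. When $\phi$ is known and $0<\phi<1$ on $(0,T^*)$, the inequality is strict whenever $\Pr(V\le\tau)>0$.
\item[(c)] The ratio $\sigma^2_\rf/\sigma^2_\std$ can be arbitrarily close to zero.
\end{enumerate}
\end{theorem}

If $J$ and $B$ are held fixed, the same proof gives (a) with the constrained minimum of \eqref{eq:crit} as the variance.

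\subsubsection{Efficiency of the reflection estimator}

The reflection estimator uses only $V$ and $L$ from the record. The next result shows that nothing is lost. We prove it at distributions that satisfy the following conditions for some $c>0$.
\begin{enumerate}
\item[(C1)] The measure $\nu$ has a density $f$ with $c\le f\le1/c$ on $[0,\tau]$.
\item[(C2)] Among positive participants, $\Pr(V=\infty\mid U)\ge c$ and $\Pr(L=0\mid U,V)\ge c$.
\item[(C3)] There is no subinterval of $[0,T^*]$ on which $\phi$ is almost everywhere constant. For almost every record with $L=0$, the conditional law of $U$ given $H$ dominates Lebesgue measure on $(A,\min(V,T^*))$.
\end{enumerate}
These conditions hold in the Poisson example of Section~\ref{sec:num1}, and they play no part in Theorem~\ref{thm:main}. As usual, an estimator is \emph{regular} in a model if its limit law is unchanged by smooth perturbations of size $N^{-1/2}$ within that model (Appendix~\ref{app:pre}).

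\begin{theorem}\label{thm:eff}
Suppose that the conditions of Theorem~\ref{thm:main} and (C1)--(C3) hold, and that the calibration is efficient. Consider all estimators based on $O_1,\dots,O_N$ and the calibration study.
\begin{enumerate}
\item[(a)] In the model given by Assumptions~\ref{a:frr}--\ref{a:gap}, $\hat\lambda_\rf$ is regular, and every regular estimator has asymptotic variance at least $\sigma^2_\rf$.
\item[(b)] Every estimator that is regular in the larger model given by Assumptions~\ref{a:frr}--\ref{a:cal} has asymptotic variance at least $\min_{\gamma_0}\sigma^2(\gamma_0,0,\dots,0)$. This value is attained without using any negative test, and equals $\sigma^2_\std$ if $\beta=0$.
\end{enumerate}
\end{theorem}

By part (b), any regular estimator that gains precision from negative tests must rest on some assumption about testing.

\subsection{Incorporating Ignorable Testing Histories}

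Assumption~\ref{a:gap} fails when tests cluster in calendar time, as they do at scheduled study visits. In that setting \eqref{eq:indep} is plausible. We weaken it to coarsening at random \citep{heitjan}.

\begin{assumption}[Ignorable Testing]\label{a:car}
All recorded tests lie in the past $\tau$ time units, and for some $\sigma$-finite measure $\Lambda$ on records,
\[
\Pr(H\in dh\mid U=u)=I\{A(h)\le u<V(h)\}\,\Lambda(dh).
\]
\end{assumption}

Condition \eqref{eq:indep} is a special case: let $\Lambda$ give mass $\Pr(Q=0\mid D=1)$ to the empty record, and mass $\Pr(Q=1,T\in dt\mid D=1)$ to each of the two results at age $t$. Assumption~\ref{a:car} also covers repeated tests whose timing depends on earlier recorded results \citep{gruger}, such as stopping at the first positive result. Participants diagnosed before the window may be removed from the sample, since this preserves Assumptions~\ref{a:frr}--\ref{a:ci} with the same $\lambda$.

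Put $\theta=\lambda(1-p)/p$ and $\eta=(\theta,\alpha^\top)^\top$. Integrating over $U$ shows that, given $D=1$, the density of $(H,R)$ with respect to $\Lambda$ times counting measure is
\begin{equation}\label{eq:lik}
\mathcal L(\eta)=\theta\int_A^{\min(V,\tau)}\phi_R(u)\,du+I(V=\infty)(1-\theta\tau)\beta^R(1-\beta)^{1-R}.
\end{equation}
Let $\ell(\eta)=D\,\partial\log\mathcal L/\partial\eta$, taken to be zero where $\mathcal L=0$. Let $\mathcal I=E(\ell\ell^\top)$ and $K=\mathrm{diag}(0,\Sigma^{-1})$. Starting from $\tilde\eta=(\hat\lambda_\std N_{neg}/N_{pos},\hat\alpha^\top)^\top$, we take one scoring step:
\[
\hat\eta=\tilde\eta+(\hat{\mathcal I}+\hat K)^{-1}\frac1N\sum_i\ell_i(\tilde\eta),\qquad
\hat\lambda_\lik=\hat\eta_1\frac{N_{pos}}{N_{neg}}.
\]
Here $\hat{\mathcal I}$ is the sample mean of $\ell\ell^\top$ at $\tilde\eta$, and $\hat K=\mathrm{diag}(0,\hat\Sigma^{-1})$. We call $\hat\lambda_\lik$ the likelihood estimator.

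\begin{theorem}\label{thm:lik}
Suppose that Assumptions~\ref{a:frr}--\ref{a:cal} and~\ref{a:car} hold.
\begin{enumerate}
\item[(a)] $\sqrt N(\hat\lambda_\lik-\lambda)\to_d\mathcal N(0,\sigma^2_\lik)$, where
\[
\sigma^2_\lik=\frac{p^2}{(1-p)^2}\{(\mathcal I+K)^{-1}\}_{11}+\frac{\lambda^2}{p(1-p)}.
\]
\item[(b)] If the calibration is efficient, no regular estimator has smaller asymptotic variance, even if $\Lambda$ is known.
\item[(c)] If also each record holds at most one test and \eqref{eq:indep} holds, the asymptotic variance of the enhanced estimator satisfies $\sigma^2_\enh\ge\sigma^2_\lik$. The ratio $\sigma^2_\enh/\sigma^2_\lik$ can be arbitrarily large.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:weak}
For consistency alone, Assumption~\ref{a:cal} can be replaced by the condition of \citet{bannick}. Let $\hat\phi$ be an external estimate with values in $[0,1]$, such that $\int_0^\tau|\hat\phi-\phi|\to_p0$ and $\hat\beta\to_p\beta$. Compute the two estimators as if $\hat\phi$ were the known function, with $J$ and $B$ fixed. Each is then consistent under its own testing assumption (Appendix~\ref{app:lik}).
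\end{remark}

\section{Numerical Study}\label{sec:num}

We evaluate large-sample formulas in two examples with $\phi$ known. No simulation is involved. Following \citet{bannick}, we take $\lambda=0.032$ per person-year, $p=0.29$ and $T^*=2$ years.

\subsection{Efficiency Gains of the Reflection Estimator}\label{sec:num1}

Let $\tau=T^*$, $\beta=0$, and $\phi(u)=e^{-u/\mu}$ for $u<T^*$. One combination of the $Z_t$ gives the simple estimator $\sum_i\psi_i/(N_{neg}\Omega)$, where
\begin{equation}\label{eq:psi}
\psi=R\min(V/\tau,1)+(1-R)I(V\le\tau)\,\mu/\tau .
\end{equation}
It spreads weight from the few RITA-recent participants to the larger group with a negative test in the window, and it is consistent for every gap distribution $F$. Appendix~\ref{app:num} uses it to show that
\begin{equation}\label{eq:gain}
1-\frac{\sigma^2_\rf}{\sigma^2_\std}\ \ge\ \frac{\mu}{\Omega\tau^2(1+\lambda\Omega)}\int_0^\tau(2v-\mu)F_\mu(v)\,dv,
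\qquad F_\mu(v)=\int_{[0,v]}\{1-e^{-(v-g)/\mu}\}F(dg).
\end{equation}

Suppose now that $U$ is uniform on $[0,1/\theta]$, and that people test according to a Poisson process of rate $\rho$ until their first positive result. Then $F$ is exponential with rate $\rho$, and the most recent test violates \eqref{eq:indep}. Table~\ref{tab:gain} takes $\mu=1/4$ year, an MDRI of 91 days. With one test per year on average, the enhanced estimator applied to the most recent test overestimates incidence by 64\%. The reflection estimator is consistent and has less than half the variance of the standard estimator. The last row of the table is unchanged if testing after infection follows any other rule.

\begin{table}[htbp]
\centering
\caption{Large-sample performance under Poisson testing that stops at diagnosis, from \eqref{eq:bias} and \eqref{eq:gain}. Variance reductions are relative to the standard estimator. Entries are rounded.}\label{tab:gain}
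\begin{tabular}{l|cccc}
\hline
Tests per year, $\rho$ & 0.25 & 0.5 & 1 & 2\\
\hline
Asymptotic bias of the enhanced estimator & $+34\%$ & $+57\%$ & $+64\%$ & $+37\%$\\
Asymptotic bias of the reflection estimator & 0 & 0 & 0 & 0\\
Lower bound on its variance reduction & 21\% & 36\% & 55\% & 72\%\\
\hline
\end{tabular}
\end{table}

\subsection{Efficiency Gains of the Likelihood Estimator}\label{sec:num2}

Suppose that everyone was tested once, exactly $\tau>T^*$ years ago, so that \eqref{eq:indep} holds. Then (Appendix~\ref{app:num})
\begin{equation}\label{eq:old}
\sigma^2_\enh=\frac{\lambda}{1-p}\Big(\frac1{M+\beta\tau}+\lambda\Big),\qquad
\sigma^2_\lik=\frac{\lambda}{1-p}\Big(\frac1\tau+\lambda\Big).
\end{equation}
The RITA simulated by \citet{bannick} has an MDRI of 98 days and $\beta=0.014$. For this RITA and $\tau=3$, the ratio of the two variances is 9.8. The reason is that the enhanced estimator never counts a person as newly infected because of a negative test older than $T^*$, although Assumption~\ref{a:unif} makes such a test informative.

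\section{Discussion}

Prior tests can improve a cross-sectional incidence estimate even when infection drives testing. Which estimator to use depends on how the tests arose. The likelihood estimator suits tests scheduled by a study or a campaign. The reflection estimator suits an established testing service that people attend for their own reasons. Each is efficient in its own model.

The reflection estimator has a consequence for data collection. The date of the last \emph{negative} test must be kept for people who have since been diagnosed. If a positive result overwrites it, the chance that a gap is recorded falls with infection duration, and Assumption~\ref{a:gap} fails. The assumption can also fail while testing services are expanding. It can be partly checked, since it implies that the sample mean of every $Z_t$ is near zero.

Both estimators share two limitations with the enhanced estimator. Records must be accurate, which is doubtful for self-reports. Assumption~\ref{a:ci} can fail if diagnosis leads to treatment and treatment alters the RITA result. Finally, our results are asymptotic. Surveys often contain few recent infections, so the choice of $J$ and $B$ and the coverage of the resulting intervals should be studied by simulation before the method is applied.

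\appendix

\section{Influence Pairs and Regularity}\label{app:pre}

Let $\PN$ denote the sample mean. Let $\mathcal H$ be the Hilbert space of pairs $\bm y=(y,e)$, where $y(O)$ is square integrable with mean zero and $e\in\mathbb R^k$, with inner product $E(yy')+e^\top\Sigma e'$. Put
\[
\GN\bm y=\sqrt N\,\PN y+\sqrt N\,e^\top(\hat\alpha-\alpha).
\]
The two studies are independent, so $\GN\bm y\to_d\mathcal N(0,\|\bm y\|^2)$. For nonrandom subspaces $\mathcal V_N\subset\mathcal H$ of dimension at most $m_N\ge1$,
\begin{equation}\label{eq:op}
\sup\{|\GN\bm y|:\bm y\in\mathcal V_N,\ \|\bm y\|\le1\}=O_p(\sqrt{m_N}).
\end{equation}
To see this, expand $y$ in an orthonormal basis $(y_j)$ of the first coordinates of $\mathcal V_N$. By the Cauchy--Schwarz inequality, $N(\PN y)^2\le\sum_jN(\PN y_j)^2$, which has mean at most $m_N$. The second term of $\GN\bm y$ is bounded by $|\Sigma^{-1/2}\sqrt N(\hat\alpha-\alpha)|=O_p(1)$.

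An estimator has \emph{influence pair} $\bm y$ if $\sqrt N(\hat\lambda-\lambda)=\GN\bm y+o_p(1)$. Write $\bm\xi=(\xi,d)$, $\bm Y=(Y,E\dot Y)$, $\bm Z_t=(Z_t,E\dot Z_t)$ and $\bm W_j=(W_j,E\dot W_j)$. By the delta method, $\hat\lambda_0$ has influence pair $\bm\xi$ and $\hat\lambda_\std$ has influence pair $\bm\xi+\bm Y/\{(1-p)M\}$. Also $\sigma^2(\gamma)=\|\bm\xi-\sum_j\gamma_j\bm W_j\|^2$.

A \emph{path} in a model is a family with calibration parameter $\alpha+\epsilon a$ and law $P_\epsilon$ of $O$, where $dP_\epsilon/dP=1+\epsilon s+O(\epsilon^2)$ uniformly and $s$ is bounded. Its \emph{tangent} is $\bm s=(s,\Sigma^{-1}a)$. If the calibration is efficient, the joint log likelihood ratio of the two studies at $\epsilon=N^{-1/2}$ is $\GN\bm s-\|\bm s\|^2/2+o_p(1)$. An estimator is regular if $\sqrt N(\hat\lambda-\lambda_\epsilon)$ has the same limit law at $\epsilon=N^{-1/2}$ along all paths. A pair $\bm y$ is a \emph{gradient} if $\langle\bm y,\bm s\rangle=\partial\lambda_\epsilon/\partial\epsilon|_{\epsilon=0}$ along all paths.

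We use two standard facts \citep[Sections 3.10 and 3.11]{vdvw}. First, by Le Cam's third lemma, an estimator whose influence pair is a gradient is regular. Second, let $\mathcal T$ be a linear space of tangents. By the convolution theorem, the limit law of a regular estimator has variance at least the squared norm of the projection of a gradient on the closure of $\mathcal T$.

For a function $z(O;\alpha)$ that is bounded together with its first two derivatives in $\alpha$, the chain rule gives
\begin{equation}\label{eq:chain}
\frac{\partial}{\partial\epsilon}E_\epsilon\{z(O;\alpha+\epsilon a)\}\Big|_{\epsilon=0}=E(zs)+a^\top E\dot z=\langle(z-Ez,E\dot z),\bm s\rangle .
\end{equation}
Consider a smooth function of sample means of such functions, evaluated at $\hat\alpha$, whose population version equals $\lambda$ throughout the model. By \eqref{eq:chain}, its influence pair is a gradient. In particular, $\bm\xi$ is a gradient under Assumptions~\ref{a:frr}--\ref{a:cal}. Likewise $\bm Y$ is orthogonal to all tangents of that model, and $\bm Z_t$ is orthogonal to all tangents once Assumption~\ref{a:gap} is added.

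Finally, let $\mathcal F$ be the $\sigma$-field generated by $(D,H,(1-L)R)$. Given a record with $L=1$, the result $R$ is Bernoulli with mean $\beta$, so $E(R\mid\mathcal F)=R^*$. Hence $Z_t=E(Z_t^\circ\mid\mathcal F)$, where
\[
Z_t^\circ=I(V\le t)\{R-\phi(t-V)\}.
\]

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Asymptotic normality}

Let $\mathcal C$ be the closed linear span of $\bm Y$ and all the $\bm Z_t$. Let $\bm\xi_\rf$ be the projection of $\bm\xi$ on $\mathcal C^\perp$.

\emph{Approximation.} On $[0,\tau]$ the variable $V$ has the bounded density $v\mapsto\nu([0,v])$. Since translation is continuous in $L^2(\mathbb R)$, and $\phi$ and $\dot\phi$ are bounded, the map $t\mapsto\bm Z_t$ is continuous. Any finite combination of $\bm Y$ and the $\bm Z_t$ can therefore be approximated by rounding each $t$ to the grid. Rounding does not increase the sum of the absolute coefficients, which is eventually below $B$. It follows that $\sigma^2_\rf=\|\bm\xi_\rf\|^2$, and that $\sigma^2(\gamma^\circ)\to\sigma^2_\rf$, where $\gamma^\circ$ is a nonrandom minimizer of $\sigma^2$ over $\{\sum_j|\gamma_j|\le B\}$. Put $\bm\xi_N=\bm\xi-\sum_j\gamma_j^\circ\bm W_j$. As $\bm\xi_N-\bm\xi_\rf\in\mathcal C$,
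\begin{equation}\label{eq:approx}
\|\bm\xi_N-\bm\xi_\rf\|^2=\sigma^2(\gamma^\circ)-\sigma^2_\rf\to0 .
\end{equation}

\emph{Estimated weights.} Let $\delta_N=(\log N/N)^{1/2}$. Near the true parameter values, $\xi$, the $W_j$ and their first two derivatives in the parameters are bounded uniformly in $j$ and $O$. Both $\hat\sigma^2$ and $\sigma^2$ are quadratic forms in $(1,-\gamma^\top)$. Replacing the parameters by their estimates changes the entries of the matrix by $O_p(N^{-1/2})$ uniformly. Replacing expectations by sample means changes them by $O_p(\delta_N)$ uniformly, by Hoeffding's inequality and a union bound. Hence
\[
\sup_{\sum_j|\gamma_j|\le B}|\hat\sigma^2(\gamma)-\sigma^2(\gamma)|=O_p(B^2\delta_N)=o_p(1).
\]
This proves that $\hat\sigma^2(\hat\gamma)\to_p\sigma^2_\rf$. Let $\bm\Delta_N=\sum_j(\hat\gamma_j-\gamma_j^\circ)\bm W_j$. Because $\gamma^\circ$ minimizes a squared distance over a convex set,
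\[
\|\bm\Delta_N\|^2\le\sigma^2(\hat\gamma)-\sigma^2(\gamma^\circ)=O_p(B^2\delta_N).
\]
By \eqref{eq:op} and the rate condition, $(\GN\bm\Delta_N)^2=O_p(JB^2\delta_N)=o_p(1)$.

\emph{Expansion.} Taylor's theorem in $\alpha$, with $\max_j|\PN\dot W_j-E\dot W_j|=O_p(\delta_N)$, gives $\max_j|\sqrt N\bar W_j-\GN\bm W_j|=O_p(\delta_N)$. Therefore
\[
\sqrt N(\hat\lambda_\rf-\lambda)=\GN\bm\xi_N-\GN\bm\Delta_N+O_p(B\delta_N)+o_p(1)=\GN\bm\xi_\rf+o_p(1).
\]
The last step uses \eqref{eq:approx}, and \eqref{eq:op} with $m_N=1$. This proves (a), and shows that $\hat\lambda_\rf$ has influence pair $\bm\xi_\rf$.

\subsection{Comparison with the standard estimator}

The influence pair of $\hat\lambda_\std$ lies in $\bm\xi+\mathcal C$, so $\sigma^2_\rf\le\sigma^2_\std$. Now let $\phi$ be known, and write $\xi_\std=\xi+Y/\{(1-p)M\}$. For each real $x$ we have $\xi-xZ_\tau=E(\xi_\std-xZ^\circ_\tau\mid\mathcal F)$. Thus $\sigma^2_\rf\le\min_xE\{(\xi_\std-xZ_\tau^\circ)^2\}$, which is below $\sigma^2_\std$ if $E(\xi_\std Z_\tau^\circ)\ne0$. Since $E(Z^\circ_\tau)=0$,
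\[
(1-p)M\,E(\xi_\std Z_\tau^\circ)=E(RZ_\tau^\circ)=E[I(V\le\tau)R\{1-\phi(\tau-V)\}].
\]
We have $\beta<1$ because $M>0$, so $\phi(\tau-V)<1$ almost surely on $\{V\le\tau\}$. Also $\Pr(V\le\tau,R=1)=\int\Phi_1(\tau-g)\,\nu(dg)$ is positive if $\Pr(V\le\tau)>0$. This proves (b).

For (c), let $\mu\to0$ in \eqref{eq:gain}. The right side tends to $\tau^{-2}\int_0^\tau2v\,F([0,v])\,dv$. For exponential $F$ this tends to 1 as the rate increases. \qed

\section{Proof of Theorem~\ref{thm:eff}}

\subsection{The tangent space}

Let $\Pi$ be the law of $(D,U,H)$. Call a bounded function $b(D,U,H)$ \emph{admissible} if $(1+\epsilon b)\Pi$ is a probability law satisfying Assumptions~\ref{a:unif} and~\ref{a:gap}, with some $\lambda$, $p$ and $\nu$, for all small $|\epsilon|$. These assumptions are linear restrictions on $\Pi$, so the admissible functions form a linear space.

Let $S=E\{D\,\partial\log\phi_R(U)/\partial\alpha\mid O\}$, which is bounded by Assumption~\ref{a:cal}. Draw $(D,U,H)$ from $(1+\epsilon b)\Pi$, and then draw $R$ using $\phi(U;\alpha+\epsilon a)$. This defines a path with tangent $(E(b\mid O)+a^\top S,\ \Sigma^{-1}a)$. Let $\mathcal T$ be the linear space of these tangents. The inner product of $(y,e)$ with such a tangent is $E(yb)+a^\top\{E(yS)+e\}$. Hence
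\begin{equation}\label{eq:perp}
\mathcal T^\perp=\{(y,-E(yS)):y\in\mathcal Y\},
\end{equation}
where $\mathcal Y$ is the set of square integrable, mean zero functions $y(O)$ with $E(yb)=0$ for every admissible $b$. The next two lemmas determine $\mathcal Y$. Convolutions are on the half line, so that $(h_1*h_2)(v)=\int_0^vh_1(u)h_2(v-u)\,du$.

\subsection{Reduction to the last negative test}

\begin{lemma}\label{lem:reduce}
Every $y\in\mathcal Y$ can be written as $y=E(y^\circ\mid\mathcal F)+w(H)Y$, where $y^\circ=I(V\le\tau)y_R(V)$ is square integrable and the functions $y_0,y_1$ satisfy
\begin{equation}\label{eq:star}
\sum_{r=0}^1\int_0^\tau y_r(v)(\phi_r*h)(v)\,dv=0\qquad\text{for all bounded measurable }h.
\end{equation}
\end{lemma}

\begin{proof}
On $\{D=0\}$, $y$ is a constant $y_-$. On $\{D=1\}$ write $y=q(H)+w(H)R$. A bounded $b$ that vanishes on $\{D=0\}$ and has $E(b\mid U,V)=0$ leaves the law of $(D,U,V)$ unchanged, so it is admissible. It follows that $E(y\mid U,H)$ is a function of $(U,V)$ alone:
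\begin{equation}\label{eq:zeta}
q(H)+w(H)\phi(U)=\zeta(U,V)\quad\text{almost surely.}
\end{equation}
By (C3), for almost every record with $L=0$, this equation holds for Lebesgue almost every value of $U$ in $(A,\min(V,T^*))$. For two such records with the same $V$, these intervals are nonempty and share their right endpoint. They therefore overlap in an interval, on which $\phi$ is not almost everywhere constant. So the two records have the same values of $q$ and $w$.

Consequently there are functions $y_0,y_1$ on $[0,\tau]\cup\{\infty\}$ with $y=y_R(V)$ almost surely on $\{D=1,L=0\}$. By Assumption~\ref{a:ci} and (C2), $E\{Dy_R(V)^2\}\le E(y^2)/c$. The identity $\zeta(U,V)=\sum_ry_r(V)\phi_r(U)$ holds on $\{D=1,L=0\}$. Both sides depend only on $(U,V)$, so by (C2) it holds almost surely on $\{D=1\}$. On $\{L=1\}$, \eqref{eq:zeta} now gives
\[
y=(1-\beta)y_0(V)+\beta y_1(V)+w(H)(R-\beta).
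\]

It remains to prove \eqref{eq:star} and $y_-=y_0(\infty)=y_1(\infty)=0$. Define $f_\infty$ on $[0,\tau]$ by $\Pr(U\in du,V=\infty)=f_\infty(u)\,du$. By (C2), $f_\infty$ is bounded away from zero. For bounded $h$, consider
\begin{align*}
b_1&=\frac{I(U>\tau)}{\Pr(U>\tau)}-\frac{1-D}{1-p},\qquad
b_2=\frac{I(U\le\tau,V=\infty)}{f_\infty(U)}-\frac{\tau(1-D)}{1-p},\\
b_3&=I(V\le\tau)\frac{h(G)}{f(G)}-\frac{I(U\le\tau,V=\infty)}{f_\infty(U)}\int_0^{\tau-U}h(g)\,dg .
\end{align*}
All three are admissible. The first changes nothing on $\{U\le\tau\}$. The second adds a constant to the density of $U$ on $[0,\tau]$ and leaves $\nu$ fixed. The third replaces $f$ by $f+\epsilon h$ and leaves the law of $(D,U)$ fixed.

From $E(yb_1)=0$ we get $(1-\beta)y_0(\infty)+\beta y_1(\infty)=y_-$. Then $E(yb_2)=0$ reads $\{y_1(\infty)-y_0(\infty)\}M=0$. Hence $y_0(\infty)=y_1(\infty)=y_-$. Since $E(b_3)=0$, the equation $E(yb_3)=0$ becomes
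\[
E\{(y-y_-)I(V\le\tau)h(G)/f(G)\}=0 .
\]
We have just shown that $E\{(y-y_-)I(V=\infty)\}=0$. Taking $h=f$ thus gives $E(y-y_-)=0$, so $y_-=0$. For general $h$ the last display is then \eqref{eq:star}.
\end{proof}

\subsection{Completeness of the reflection identities}

\begin{lemma}\label{lem:complete}
If $y^\circ=I(V\le\tau)y_R(V)$ is square integrable and satisfies \eqref{eq:star}, then $y^\circ$ lies in the closed linear span of $\{Z_t^\circ:0\le t\le\tau\}$.
\end{lemma}

\begin{proof}
The left side of \eqref{eq:star} equals $E\{y^\circ h(G)/f(G)\}$, so it is continuous in $y^\circ\in L^2$. For $Z_t^\circ$ it equals $(\phi_0*\phi_1*h)(t)-(\phi_1*\phi_0*h)(t)=0$. After subtracting a projection, we may therefore assume that $y^\circ$ satisfies \eqref{eq:star} and is orthogonal to every $Z_t^\circ$. We must show that $y^\circ=0$.

On $[0,\tau]$ we have $\Pr(V\in dv,R=r)=m_r(v)\,dv$ with $m_r=\phi_r*f$. By (C1), $c\Phi_r\le m_r\le\Phi_r/c$. By (C3), $\Phi_r>0$ on $(0,\tau]$. Put $n_r=y_rm_r$, which is integrable, and $n=n_0+n_1$. Orthogonality to all $Z_t^\circ$ says that $\phi_0*n_1=\phi_1*n_0$ on $[0,\tau]$. Since $\phi_0+\phi_1=1$, this gives
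\[
\phi_r*n=1*n_r,\qquad r=0,1 .
\]
Let $\kappa_\epsilon$ be a continuously differentiable probability density on $\mathbb R$ supported in $[0,\epsilon]$. The function $h=\kappa_\epsilon'*n$ is bounded, and $\phi_r*h=\kappa_\epsilon'*1*n_r=\kappa_\epsilon*n_r$. So \eqref{eq:star} yields
\begin{equation}\label{eq:moll}
\int_0^\epsilon\kappa_\epsilon(\delta)\sum_{r=0}^1\int_\delta^\tau y_r(v)\,n_r(v-\delta)\,dv\,d\delta=0 .
\end{equation}
To justify the order of integration and pass to the limit, write the inner integrand as
\[
\big(y_r\Phi_r^{1/2}\big)(v)\cdot\big(n_r\Phi_r^{-1/2}\big)(v-\delta)\cdot\{\Phi_r(v-\delta)/\Phi_r(v)\}^{1/2}.
\]
The functions in the first two factors belong to $L^2[0,\tau]$, because $\int y_r^2m_r<\infty$. The third factor lies in $[0,1]$, because $\Phi_r$ is nondecreasing, and it tends to 1 as $\delta\downarrow0$. By continuity of translation in $L^2$ and dominated convergence, the inner integral tends to $\int y_rn_r=\int y_r^2m_r$. Letting $\epsilon\downarrow0$ in \eqref{eq:moll} gives $E\{(y^\circ)^2\}=0$.
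\end{proof}

\subsection{The two bounds}

\emph{Part (a).} By Appendix~\ref{app:pre}, $\mathcal C$ is orthogonal to all tangents. So $\bm\xi_\rf$ is a gradient and $\hat\lambda_\rf$ is regular. By the convolution theorem it suffices to show that $\bm\xi_\rf$ lies in the closure of $\mathcal T$, that is, that it is orthogonal to $\mathcal T^\perp$.

Let $y\in\mathcal Y$. Conditional expectation is a contraction in $L^2$, so Lemmas~\ref{lem:reduce} and~\ref{lem:complete} show that $y$ is the sum of $w(H)Y$ and an element of the closed span of the $Z_t$. If $Y=0$ almost surely, put $y'=0$. Otherwise $0<\beta<1$ and $\Pr(L=1)>0$, and we put $y'=[w(H)-E\{w(H)\mid L=1\}]Y$. In both cases $y-y'$ lies in the closed span of $Y$ and the $Z_t$.

The map $y\mapsto(y,-E(yS))$ is linear and continuous. By \eqref{eq:perp}, it sends $Y$ to $\bm Y$ and $Z_t$ to $\bm Z_t$. Hence it sends $y-y'$ into $\mathcal C$, which is orthogonal to $\bm\xi_\rf$.

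Next, $y'$ vanishes off $\{L=1\}$ and satisfies $E(y'\mid\mathcal F)=0$ and $E(y'Y)=0$. On $\{L=1\}$, $S$ is a constant vector times $Y$, so $E(y'S)=0$. The functions $\xi$ and $Z_t$ are $\mathcal F$-measurable. Thus the image $(y',0)$ of $y'$ is orthogonal to $\bm\xi$ and to $\mathcal C$, and so to $\bm\xi_\rf$. This proves (a).

\emph{Part (b).} Define admissibility with Assumption~\ref{a:unif} alone. There are now more admissible functions, so Lemma~\ref{lem:reduce} still applies to each $y\in\mathcal Y$, and its proof shows that $\zeta(U,V)=0$ on $\{V=\infty\}$. In addition, every bounded $b$ that vanishes on $\{D=0\}$ and has $E(b\mid U)=0$ is admissible. So $\zeta(U,V)$ is a function of $U$ alone, and (C2) forces it to be zero. By \eqref{eq:zeta} and (C3), $y=0$ on $\{L=0\}$, and so $y=w(H)Y$.

The argument for (a) now applies with $\mathcal C$ replaced by the span of $\bm Y$. It gives the bound $\min_{\gamma_0}\|\bm\xi-\gamma_0\bm Y\|^2$. By the proof of Theorem~\ref{thm:main}(a), this is attained by the estimator that uses $W_0$ alone. If $\beta=0$, then $Y=0$ almost surely and $\dot\beta=0$ by Assumption~\ref{a:cal}. Then $\bm Y=0$, and the bound is $\sigma^2_\std$. \qed

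\section{Proofs of Theorem~\ref{thm:lik} and Remark~\ref{rem:weak}}\label{app:lik}

\emph{Part (a).} We have $0<\theta\tau<1$, and both terms of \eqref{eq:lik} are nonnegative. By Assumption~\ref{a:cal}, near the true $\eta$ the derivatives of $\mathcal L$ of orders one to three are bounded by a constant times $\mathcal L$. So the set $\{\mathcal L>0\}$ does not depend on $\eta$ locally, and on that set the first three derivatives of $\log\mathcal L$ are bounded. Differentiating under the integral gives $E(\ell\mid D)=0$ and $E(\partial\ell/\partial\eta^\top)=-\mathcal I$.

Differentiating $E(R\mid D=1)=\beta+\theta M$ in $\theta$ shows that the first component of $E(R\ell)$ is $pM>0$. Hence $\mathcal I_{11}>0$, and $\mathcal I+K$ is positive definite. Since $\tilde\eta-\eta=O_p(N^{-1/2})$, we have $\hat{\mathcal I}\to_p\mathcal I$ and $\PN\ell(\tilde\eta)=\PN\ell(\eta)-\mathcal I(\tilde\eta-\eta)+o_p(N^{-1/2})$. Therefore
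\[
\sqrt N(\hat\eta-\eta)=(\mathcal I+K)^{-1}\{\sqrt N\,\PN\ell(\eta)+K\sqrt N(\tilde\eta-\eta)\}+o_p(1).
\]
The second term in braces depends only on $\hat\alpha$, and has limiting covariance $K$. So $\sqrt N(\hat\eta-\eta)$ has limit law $\mathcal N(0,(\mathcal I+K)^{-1})$. It is asymptotically independent of $N_{pos}/N$, because $E(\ell\mid D)=0$. The delta method gives (a).

\emph{Part (b).} Fix $\Lambda$ and the law of $U$ given $U>\tau$, and vary $(p,\eta)$. The two studies then form a locally asymptotically normal parametric model, with information matrix $\mathrm{diag}(1/\{p(1-p)\},\,\mathcal I+K)$. The convolution bound for $\lambda=\theta p/(1-p)$ in this model is $\sigma^2_\lik$.

\emph{Part (c).} Condition \eqref{eq:indep} holds throughout this parametric model, because the law of $H$ given $U$ is fixed. The enhanced estimator is a smooth function of bounded sample means evaluated at $\hat\alpha$, and its population version equals $\lambda$ under \eqref{eq:indep} \citep[Appendix B.1]{bannick}. By Appendix~\ref{app:pre} it is regular, so (b) applies to it. The ratio of the variances in \eqref{eq:old} tends to infinity as $\Omega$ and $\beta$ tend to zero. \qed

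\medskip
\emph{Remark~\ref{rem:weak}.} Under the stated conditions $\hat M\to_pM$, so $\hat\lambda_0$ and $\hat\lambda_\std$ are consistent. Under Assumption~\ref{a:gap}, $V$ has a bounded density on $[0,\tau]$. Given $\hat\phi$, the mean of $\PN\{I(V\le t)|\hat\phi-\phi|(t-V)\}$ is then at most a constant times $\int_0^\tau|\hat\phi-\phi|$. Thus $\bar W\to_p0$. As $\hat\gamma$ is bounded, $\hat\lambda_\rf\to_p\lambda$.

Under Assumption~\ref{a:car}, the score for $\theta$ lies between $-\tau/(1-\theta\tau)$ and $1/\theta$, whatever $\phi$ is used. For almost every $O$ it is continuous at the true value of $(\theta,\beta,\Phi_1)$, with the supremum norm on $\Phi_1$ over $[0,\tau]$. By dominated convergence, the mean of its oscillation over a shrinking neighborhood tends to zero. So the average estimated score tends to zero and $\hat{\mathcal I}\to_p\mathcal I_{11}>0$. The scoring step is then $o_p(1)$, and $\hat\lambda_\lik\to_p\lambda$. \qed

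\section{Derivations for the Numerical Study}\label{app:num}

We use one formula twice. Suppose that $\psi$ vanishes on $\{D=0\}$ and $E(\psi)=\lambda(1-p)\omega$ for a known $\omega$. By the delta method, $\sum_i\psi_i/(N_{neg}\omega)$ has influence function $\{\psi-\lambda\omega(1-D)\}/\{(1-p)\omega\}$ and asymptotic variance
\begin{equation}\label{eq:ratio}
\frac{E(\psi^2)}{(1-p)^2\omega^2}+\frac{\lambda^2}{1-p}.
\end{equation}

\emph{Inequality \eqref{eq:gain}.} Here $R^*=R$ almost surely. Direct integration shows that the function \eqref{eq:psi} is
\[
\psi=R-\frac1\tau\int_0^\tau Z_t\,dt-\frac\mu\tau Z_\tau .
\]
So $E(\psi)=\lambda(1-p)\Omega$, and the corresponding influence function lies in $\bm\xi+\mathcal C$. Hence \eqref{eq:ratio} with $\omega=\Omega$ is an upper bound for $\sigma^2_\rf$. On $[0,\tau]$, the densities of $V$ on $\{R=0\}$ and on $\{R=1\}$ are $\lambda(1-p)F_\mu$ and $\lambda(1-p)\mu F_\mu'$. Integrating by parts,
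\[
\frac{E(\psi^2)}{\lambda(1-p)}=\Omega-\mu\int_0^\tau\Big(1-\frac{v^2}{\tau^2}\Big)F_\mu'(v)\,dv+\frac{\mu^2}{\tau^2}\int_0^\tau F_\mu(v)\,dv
=\Omega-\frac\mu{\tau^2}\int_0^\tau(2v-\mu)F_\mu(v)\,dv .
\]
Dividing \eqref{eq:ratio} by $\sigma^2_\std=\lambda(1+\lambda\Omega)/\{(1-p)\Omega\}$ gives \eqref{eq:gain}. In Table~\ref{tab:gain}, $F_\mu(v)=1-(4e^{-\rho v}-\rho e^{-4v})/(4-\rho)$.

\emph{Bias of the enhanced estimator.} Among positive participants, the most recent test has age $t\le\tau$ and is negative with density $\theta t\rho e^{-\rho t}$. It has age $t$ and is positive with density $\theta\int_t^{1/\theta}\rho e^{-\rho(u-t)}du$. Also $E(R^{PT}\mid D=1)=\theta\{\Omega+\int_0^\tau\Phi_0(t)\rho e^{-\rho t}dt\}$. Therefore
\begin{equation}\label{eq:bias}
\frac{\hat\lambda_\enh}{\lambda}\to_p
\frac{\Omega+\int_0^\tau\Phi_0(t)\rho e^{-\rho t}\,dt}
{\Omega+\theta\int_0^\tau\Phi_0(t)\{t\rho e^{-\rho t}+1-e^{-\rho(1/\theta-t)}\}\,dt}.
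\end{equation}

\emph{Equation \eqref{eq:old}.} The enhanced estimator has the form above with $\psi=RI(U<\tau)$ and $\omega=M+\beta\tau$. Since $\psi^2=\psi$, \eqref{eq:ratio} gives $\sigma^2_\enh$. As a function of $\theta$, \eqref{eq:lik} is proportional to $\theta$ after a negative test and to $1-\theta\tau$ after a positive test. So $\mathcal I=p\tau/\{\theta(1-\theta\tau)\}$, and Theorem~\ref{thm:lik}(a) gives $\sigma^2_\lik$.

\end{document}
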